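# Deep Sobolev Regression with First-Order Penalties: Saturation and Exact Minimax Rates by ReQU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Duan, Jiao and Yang proved that their semi-supervised deep Sobolev regressor (SDORE) estimates the gradient of an $s$-smooth regression function with squared error $n^{-s/(d+4s)}$, up to logarithms. Later work on the same penalty reached $n^{-s/(d+2s)}$, which is optimal only for $s=2$. For smooth design densities we prove the rate $n^{-\min\{2s-2,\,4s/3\}/(d+2s)}$, up to logarithms, without convexifying the network class. This is the minimax exponent for $2\le s\le3$, and two lower bounds show that the penalty saturates at $s=3$. We then remove the saturation by applying the gradient penalty to a cascade of coupled ReQU networks. The objective still contains only first derivatives. For every $s>1$ it attains the minimax rates for the function and its derivatives simultaneously, with no logarithmic factor, no boundary condition and no smoothness of the densities. Given enough unlabeled data, this holds for arbitrarily large networks and for noise of bounded variance.

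## I. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We observe $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=f_0(X)+\xi,\qquad X\sim\mu,\quad \mathbb E[\xi\mid X]=0,\quad \mathbb E[\xi^2\mid X]\le\sigma^2 .$$
We also have independent points $Z_1,\dots,Z_m$ from a second distribution $\nu$ on $\Omega$. To estimate both $f_0$ and $\nabla f_0$, Ding, Duan, Jiao and Yang [1] fit ReQU networks by minimizing
$$\widehat L^\lambda(f)=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2+\frac\lambda m\sum_{i=1}^m|\nabla f(Z_i)|^2.\tag{1}$$
Their analysis uses the convex hull of a network class and a Neumann boundary condition on $f_0$. For large $m$ it gives squared errors $n^{-2s/(d+4s)}\log^4n$ for the function and $n^{-s/(d+4s)}\log^2n$ for the gradient [1, Theorems V.4 and V.6].

The minimax rate for a derivative of order $j$ is $n^{-2(s-j)/(d+2s)}$ [6], and [1] leaves the gap as an open problem. Xu and Yang [2] closed it for the function, up to a logarithm. Their gradient rate is $n^{-s/(d+2s)}\log n$, and they leave its sharpness open for $s>2$. This raises two questions.

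> *How accurate is the gradient produced by (1)? Can a penalty that uses only first derivatives of ReQU networks attain the minimax rates at every smoothness?*

### A. Contributions

1. We improve the gradient rate of (1) for every $s>2$ when the design densities are smooth. The new exponent is minimax for $s\le3$ (Theorem IV.3).
2. We show that for $s\ge3$ the new rate is sharp for approximate minimizers. For $d=1$, exact minimizers over the convex hull in [1] cannot beat $n^{-4/7}$, however large the network and whatever $\lambda$. So that estimator is not minimax for $s>3$ (Theorem IV.4).
3. Our main result is that a cascaded form of (1) attains the exact minimax rate for all derivatives of order less than $s$ (Theorem V.3). A hold-out rule adapts to unknown $s$ (Corollary V.4).
4. For sparse regression functions we obtain the optimal exponents and a bound on the probability of incorrect variable selection (Corollary VI.1).

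### B. Main Results Overview

Table I compares the squared $L^2$ errors. Each row holds under the assumptions of the cited result.

**Table I. Convergence rates of Sobolev-penalized networks**

| Method | Function | Gradient | Log factors |
|---|---|---|---|
| (1), convex hull [1] | $n^{-\frac{2s}{d+4s}}$ | $n^{-\frac{s}{d+4s}}$ | yes |
| (1), polynomial sieve [2] | $n^{-\frac{2s}{d+2s}}$ | $n^{-\frac{s}{d+2s}}$ | yes |
| Higher-order penalty [4] | $n^{-\frac{2s}{d+2s}}$ | $n^{-\frac{2s-2}{d+2s}}$ | yes |
| **(1), Theorem IV.3** | $n^{-\frac{2s}{d+2s}}$, after extrapolation | $n^{-\frac{\min\{2s-2,\,4s/3\}}{d+2s}}$ | yes |
| **Cascade, Theorem V.3** | $n^{-\frac{2s}{d+2s}}$ | $n^{-\frac{2s-2}{d+2s}}$ | **none** |

### C. Preliminaries and Notations

We write $\|\cdot\|$ and $\|\cdot\|_Q$ for the Lebesgue $L^2$ norms on $\Omega$ and on $Q\subset\Omega$, and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. The empirical measures of the $X_i$ and the $Z_i$ are $\mu_n$ and $\nu_m$. The $L^2$ norms of $\mu,\nu,\mu_n,\nu_m$ are $\|\cdot\|_\mu,\|\cdot\|_\nu,\|\cdot\|_n,\|\cdot\|_m$. The noise process is $W(u)=n^{-1}\sum_i\xi_iu(X_i)$.

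**Definition 1 (Hölder ball).** For $a>0$, put $k=\lceil a\rceil-1$. The set $\mathcal C^a(M)$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $k$ are bounded by $M$, and whose derivatives of order $k$ are $(a-k)$-Hölder with constant $M$. We use the same symbol for their restrictions to $\Omega$.

**Definition 2 (ReQU networks).** Let $\varrho(z)=z_+^2$. The set $\mathcal N(L,S)$ consists of the networks with activation $\varrho$, at most $L\ge1$ hidden layers and at most $S\ge2$ nonzero parameters. Set
$$\mathcal F=\{f\in\mathcal N(L,S):\|f\|_\infty\le B,\ \max_k\|D_kf\|_\infty\le B\},\qquad V=SL(L+\log S).$$

These two bounds are Assumptions 3 and 6 of [1]. Let $C_0$ be a sufficiently large constant, depending only on $\Omega$, $M$, and an upper bound for $s$ and for the order $r$ introduced below. We fix $B\ge C_0$. The class has *standard size at scale $h$* if
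$$C_0\le L\lesssim\log n,\qquad C_0h^{-d}\le S\lesssim h^{-d}.$$
At all scales used below, this gives $V\lesssim h^{-d}\log^2n$.

A *$\tau$-minimizer* is a measurable estimator whose objective value is within $\tau\ge0$ of the infimum. Constants, including those hidden in $\lesssim$, never depend on $n,m,L,S$ or the tuning parameters $h,\gamma,\lambda$. Rate statements are for all sufficiently large $n$, and $m\ge3$.

### D. Organization

Section II discusses earlier work and Section III defines the estimators. Section IV treats (1), Section V the cascade, and Section VI variable selection. Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Nonparametric Derivative Estimation

Exact minimax rates are classical for linear methods such as local polynomials [6] and smoothing splines [7]. A network constructed to reproduce a spline estimator also avoids logarithmic losses [8]. Our upper bounds concern all approximate minimizers over the full nonconvex class $\mathcal F$. This class contains highly oscillatory functions, so the inverse inequalities of spline spaces are unavailable.

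### B. Sobolev-Penalized Neural Networks

The closest works are [1] and [2]. The rates in [2] cover general convex losses, but are proved over convex sets of polynomials. For the logistic loss, Xie, Blanchet and Xu [3] obtain the gradient rate $n^{-(s-1)/(d+2s-2)}\log n$ over a nonconvex network class. They conjecture that Tikhonov saturation causes the gap to the minimax rate. Section IV locates that saturation for the squared loss.

Penalties on higher derivatives give minimax rates up to logarithms. This was shown for regression by Atchadé and Mukherjee [4], as reported in [2], and for instrumental regression by Kang, Liu and Shi [5]. Penalties of high order need correspondingly smooth activations and repeated differentiation of the network. The cascade needs neither, and it loses no logarithm.

### C. Sources of the Techniques

Replacing high derivatives by auxiliary unknowns is the idea behind total generalized variation [11] and mixed residual methods for differential equations [12]. Saturation and extrapolation of Tikhonov regularization are classical [9], [10], as are penalties of order above the true smoothness [13]. We also use offset complexities [14], ReQU representations of splines [15], and the proof of the Bramble–Hilbert lemma by repeated Poincaré inequalities [16]. The use of Green's formula comes from [1].

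## III. Deep Sobolev Regression

**Assumption 1 (Smoothness).** $f_0\in\mathcal C^s(M)$ for some real $s>1$. This is assumed throughout.

**Assumption 2 (Sub-Gaussian noise).** $\mathbb E[e^{z\xi}\mid X]\le e^{\sigma^2z^2/2}$ for all real $z$.

The two samples need not be independent of each other. In particular, $Z_i=X_i$ is allowed when $\nu=\mu$. If the penalty is integrated exactly against $\nu$, all terms and conditions involving $m$ disappear.

### A. Semi-Supervised Deep Sobolev Regressor

We denote by $\widehat f^\lambda$ a $\tau$-minimizer of (1) over $\mathcal F$.

### B. Cascaded Deep Sobolev Regressor

Fix an integer $r\ge1$, a scale $h\in(0,1]$ and a coupling constant $\gamma\ge1/h$. Consider tuples $\mathbf u=(u_\alpha)_{|\alpha|<r}$, indexed by multi-indices, with leading component $u=u_{\mathbf 0}$. Put $u_\beta=0$ for $|\beta|=r$. With $e_k$ the $k$th unit multi-index, define
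$$R\mathbf u=\big(D_ku_\alpha-\gamma u_{\alpha+e_k}\big)_{|\alpha|<r,\ 1\le k\le d}.$$
The cascaded regressor $\widehat{\mathbf u}$ is a $\tau$-minimizer of
$$\frac1n\sum_{i=1}^n(u(X_i)-Y_i)^2+\frac\lambda m\sum_{i=1}^m|R\mathbf u(Z_i)|^2,\qquad\lambda=h^{2r}\gamma^{2r-2},\tag{2}$$
over
$$\mathbf F=\{\mathbf u:\ u_\alpha\in\mathcal F\text{ for all }\alpha,\quad\gamma\|u_\alpha\|_\infty\le B\text{ for }\alpha\ne\mathbf 0\}.$$
For $r=1$ this is exactly (1). We estimate $f_0$ by $\widehat u$, its gradient by $\nabla\widehat u$, and $D^\alpha f_0$ by $\gamma^{|\alpha|}\widehat u_\alpha$.

## IV. Rates and Saturation of the Gradient Penalty

**Assumption 3 (Green's identity).** There is a function $g$ with $\|g\|_\mu\le M$ such that $(\nabla f_0,\nabla v)_\nu=(g,v)_\mu$ for all $v\in C^1(\overline\Omega)$.

Let $p,q$ be the densities of $\mu,\nu$. The density-ratio, Neumann and score assumptions of [1] give Assumption 3 with $g=-\operatorname{div}(q\nabla f_0)/p$. Suppose in addition that $0<t\le s-2$, that $p\in\mathcal C^t$ is bounded below, and that $q\in\mathcal C^{t+1}$. Then $g\in\mathcal C^t$.

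### A. Upper Bounds

By completing a square, the population objective equals, up to a constant,
$$\mathcal E_\lambda(f)=\|f-f_0+\lambda g\|_\mu^2+\lambda\|\nabla(f-f_0)\|_\nu^2 .$$
The improvement comes from comparing the estimator with a network close to $f_0-\lambda g$, rather than to $f_0$.

**Lemma IV.1 (Oracle inequality).** Under Assumptions 2 and 3, for every $\lambda>0$,
$$\mathbb E\,\mathcal E_\lambda(\widehat f^\lambda)\le3\inf_{f\in\mathcal F}\mathcal E_\lambda(f)+2\tau+CV\Big(\frac{\log n}n+\lambda\frac{\log m}m\Big).$$

**Lemma IV.2 (Approximation).** Let $0<a\le r$ with $r$ an integer, let $\phi\in\mathcal C^a(M)$, and let $0<h\le1$. There is $\phi_h\in C^r(\mathbb R^d)$ such that $D^\alpha\phi_h\in\mathcal N(C,Ch^{-d})$ for $|\alpha|<r$, and
$$\|D^\alpha(\phi_h-\phi)\|_\infty\le Ch^{a-|\alpha|}\quad(|\alpha|<a),\qquad\|D^\alpha\phi_h\|_\infty\le Ch^{a-|\alpha|}\quad(a\le|\alpha|\le r).$$
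Here $C$ depends only on $\Omega,r,M$.

**Theorem IV.3 (Convergence rates).** Suppose Assumptions 2 and 3 hold, $s\ge2$ and $0\le t\le\min\{s-2,s/3\}$. If $t>0$, suppose also that $g\in\mathcal C^t(M)$. Put
$$h=(n^{-1}\log^3n)^{1/(d+2s)},\qquad\lambda=h^{s-t}.$$
Let $\mathcal F$ have standard size at scale $h$, and let $\tau\lesssim h^{2s}$ and $m\ge n\lambda$. Then
$$\mathbb E\|\nabla(\widehat f^\lambda-f_0)\|_\nu^2\lesssim h^{s+t},\qquad\mathbb E\|\widehat f^\lambda-f_0\|_\mu^2\lesssim h^{2(s-t)}.$$
The extrapolated estimator $\widetilde f=2\widehat f^\lambda-\widehat f^{2\lambda}$ satisfies
$$\mathbb E\|\nabla(\widetilde f-f_0)\|_\nu^2\lesssim h^{s+t},\qquad\mathbb E\|\widetilde f-f_0\|_\mu^2\lesssim h^{2s}.$$

The case $t=0$ gives the exponents of [2] for the full network class, under the design assumptions of [1]. Every $t>0$ gives a faster gradient rate. For $s\le3$, the choice $t=s-2$ gives the minimax exponent.

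### B. Lower Bounds

**Theorem IV.4 (Saturation).** Let $\mu=\nu$ be uniform on $(0,1)^d$, let $f_0(x)=\cos(\pi x_1)$, and let $\xi\sim N(0,1)$ be independent of $X$. There are constants $c,C>0$ with the following properties.

(a) Let $s\ge3$ and $m\ge n$. Take $h$ and $\mathcal F$ as in Theorem IV.3, with $L\ge\log n$. For every $\lambda\in(0,1]$ there is $f\in\mathcal F$ with
$$\|\nabla(f-f_0)\|^2\ge ch^{4s/3}$$
such that $\widehat L^\lambda(f)\le\inf_{\mathcal F}\widehat L^\lambda+Ch^{2s}$ with probability at least $1/2$.

(b) Let $d=1$ and use the exact penalty $\lambda\|f'\|^2$. With probability at least $1/2$, the following holds simultaneously for all $L\ge1$, $S\ge9$, $B\ge4$ and $\lambda>0$. Every minimizer $\widehat f$ over the convex hull of $\{f\in\mathcal N(L,S):\|f\|_\infty\le B\}$, or over its $H^1$ closure, satisfies
$$\|\widehat f'-f_0'\|^2\ge cn^{-4/7}.$$

Part (a) matches Theorem IV.3 at $t=s/3$, including the logarithms. Part (b) concerns the estimator of [1, Theorem V.4]. Its exponent $4/7$ is the minimax exponent for $s=3$, although $f_0$ is analytic.

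## V. Simultaneous Estimation at the Minimax Rate

In this section Assumption 3 is replaced by the following condition.

**Assumption 4 (Bounded densities).** For some $\kappa\ge1$, we have $\kappa^{-1}\le p,q\le\kappa$ on $\Omega$.

Write $P(\mathbf u)=\lambda\|R\mathbf u\|^2$. The first lemma is deterministic. It converts a small function error and a small penalty into small derivative errors.

**Lemma V.1 (Stability).** Let $r\ge s$. For every tuple $\mathbf u$ of functions in $C^1(\overline\Omega)$ and every $0<\ell\le h$,
$$\ell^2\|\nabla(u-f_0)\|^2+\sum_{|\alpha|<s}\ell^{2|\alpha|}\|\gamma^{|\alpha|}u_\alpha-D^\alpha f_0\|^2\lesssim\|u-f_0\|^2+P(\mathbf u)+\ell^{2s}.$$

**Lemma V.2 (Oracle inequality).** Suppose Assumption 4 holds and $1/h\le\gamma\le n$. Then
$$\mathbb E\big[\|\widehat u-f_0\|^2+P(\widehat{\mathbf u})\big]\lesssim\inf_{\mathbf u\in\mathbf F}\big\{\|u-f_0\|^2+P(\mathbf u)\big\}+\tau+\frac{\lambda V\log m}m+\varepsilon_{\rm gen}$$
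in each of the following cases.

(a) Assumption 2 holds, and $\varepsilon_{\rm gen}=V\log n/n$.

(b) Assumption 2 holds, $r>d/2$, $nh^d\ge\log^2n$, and
$$\varepsilon_{\rm gen}=\frac1{nh^d}+\Big(\frac1{(\gamma h)^{2r}}+\frac1\gamma\Big)\frac{V\log n}n.$$

(c) $r>d/2$, $nh^d\ge\log^2n$, and $\varepsilon_{\rm gen}=(nh^d)^{-1}+\gamma^{-1}$.

In (b), the usual complexity term $V\log n/n$ is multiplied by a factor that the coupling makes small. In (c) that term is absent. The reason is that the penalty controls the estimator at all scales between $h$ and $1/\gamma$. The entropy of the networks enters the labeled-data error only below the scale $1/\gamma$.

**Theorem V.3 (Exact minimax rates).** Suppose Assumption 4 holds. Let $r\ge s$, $r>d/2$, $h\asymp n^{-1/(d+2s)}$ and $\tau\lesssim h^{2s}$. Assume one of the following.

(i) Assumption 2 holds, $\mathcal F$ has standard size at scale $h$, $\gamma=h^{-1}(\log n)^{3/(2r)}$, and $m\ge nh^2\log^6n$.

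(ii) $L\ge C_0$ and $S\ge C_0h^{-d}$ are arbitrary, $\gamma=n$, and $m/\log m\ge n^{2r-2}V$.

Then, uniformly over $f_0\in\mathcal C^s(M)$,
$$\mathbb E\|\widehat u-f_0\|_\mu^2\lesssim n^{-\frac{2s}{d+2s}},\qquad\mathbb E\|\nabla(\widehat u-f_0)\|_\nu^2\lesssim n^{-\frac{2(s-1)}{d+2s}},$$
and for every $|\alpha|<s$,
$$\mathbb E\|\gamma^{|\alpha|}\widehat u_\alpha-D^\alpha f_0\|_\nu^2\lesssim n^{-\frac{2(s-|\alpha|)}{d+2s}}.$$

These rates match the lower bounds of [6]. Those bounds hold for a fixed design distribution, so unlabeled data cannot lower them. In (i) the required $m$ is $o(n)$, and the labeled covariates already suffice as penalty points. In (ii) the unlabeled sample pays for the size of the network, and the noise needs only bounded variance.

To adapt to $s$, fix $r>\max\{1,d/2\}$, $m\ge n$ and $\tau\le1/n$. For each $h=2^{-j}\in[n^{-1/(d+2)},1]$, compute $\widehat{\mathbf u}^h$ with the network size and coupling in (i). Evaluate its objective (2) on an independent labeled sample of size $n$, using the covariates of that sample as penalty points. Let $\widehat h$ minimize this value plus $(nh^d)^{-1}$.

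**Corollary V.4 (Adaptation).** Under Assumptions 2 and 4, for every $s\in(1,r]$, the estimator $\widehat{\mathbf u}^{\widehat h}$ attains all the rates of Theorem V.3 in probability.

## VI. Application to Variable Selection

Let $\mathcal I=\{k:\|D_kf_0\|>0\}$. For a threshold $\theta>0$, let $\widehat{\mathcal I}=\{k:\|D_k\widehat u\|>\theta\}$.

**Corollary VI.1.** Suppose Assumptions 2 and 4 hold, and $f_0$ is a $\mathcal C^s(M)$ function of $d^*\ge1$ unknown coordinates. Take $r=\lceil s\rceil$, $h=(n^{-1}\log^3n)^{1/(d^*+2s)}$, $\gamma=1/h$, $\tau\lesssim h^{2s}$ and $m\ge nh^2$. Let $\mathcal F$ have standard size with $d^*$ in place of $d$. Then
$$\mathbb E\|\widehat u-f_0\|^2\lesssim h^{2s},\qquad\mathbb E\|\nabla(\widehat u-f_0)\|^2\lesssim h^{2s-2}.$$
If $\|D_kf_0\|\ge2\theta$ for all $k\in\mathcal I$, then $\Pr\{\widehat{\mathcal I}\ne\mathcal I\}\lesssim h^{2s-2}/\theta^2$.

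The exponent of the squared gradient error is $2(s-1)/(d^*+2s)$, compared with $s/(d^*+4s)$ in [1]. The constants may depend on $d$.

## VII. Conclusion

With smooth densities, the plain gradient penalty attains the minimax exponent up to smoothness three. Beyond that it saturates in the two senses of Theorem IV.4. The cascade attains the exact minimax rates at every smoothness $s>1$ while differentiating each network only once.

The cascade has costs. It uses $\binom{d+r-1}{d}$ networks, and it requires the densities themselves, not only their ratio, to be bounded above and below. As in [1], we do not analyze a training algorithm. We also leave open whether exact minimizers of (1) over the nonconvex class can beat the rate in Theorem IV.4(a).

## Appendix A. Supplemental Definitions and Lemmas

**Charts and cells.** The domain $\Omega$ is a finite union of *charts* $U=\Phi((0,1)^d)$, where each $\Phi$ is a bi-Lipschitz bijection of $\mathbb R^d$. To see this, flatten the Lipschitz graph near the boundary and cover the remaining compact set by cubes.

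The images of the dyadic cubes of side $\ell=2^{-j}$ are the *cells of level $j$*. They form nested partitions of $U$. Each cell $Q$ contains a ball of radius $c\ell$ and lies in a ball of radius $C\ell$. Changing variables to the cube gives, for $v\in C^1(\overline\Omega)$ with mean $\bar v_Q$ on $Q$,
$$\|v-\bar v_Q\|_Q\lesssim\ell\|\nabla v\|_Q,\qquad\sup_Q|v-\bar v_Q|\lesssim\ell\|\nabla v\|_\infty.\tag{3}$$
Equivalence of norms on the two balls gives, for polynomials $\pi$ of degree less than $r$,
$$\ell^{|\alpha|}\|D^\alpha\pi\|_Q+\ell^{d/2}\sup_Q|\pi|\lesssim\|\pi\|_Q.\tag{4}$$
For a given chart, $\mathcal P_j$ is the space of functions that vanish outside $U$ and are polynomials of degree less than $r$ on each cell of level $j$. These spaces are nested, and $\dim\mathcal P_j\lesssim2^{jd}$.

**Lemma A.1 (Entropy).** Let $0<\delta\le1/2$. Consider a subset of $\mathcal N(L,S)$ or of $D_k\mathcal N(L,S)$ that is bounded by $B$ on $\Omega$. On any $N$ points of $\Omega$, it has a $\delta$-cover in the maximum norm of log-cardinality at most $CV\log(N/\delta)$. Moreover, $\mathcal F$ has a $\delta$-cover in $\|\cdot\|_\infty$ of log-cardinality at most $CV\log(1/\delta)$.

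*Proof.* After unused units are deleted, each hidden layer has at most $S$ units. So there are at most $L(CLS^2)^S\le e^{CV}$ architectures.

Fix one. The identities $D_k\varrho(z)=2z_+D_kz$ and $4ab=(a+b)^2-(a-b)^2$ compute $D_kf$ by a fixed architecture with $O(S)$ parameters and $O(L)$ layers. Its activations have at most two polynomial pieces, each of degree at most two. Such an architecture has pseudo-dimension $O(SL\log S+SL^2)=O(V)$ by [17, Theorem 7], applied with one extra input for the threshold.

A bounded class of pseudo-dimension $D$ has a $\delta$-cover on $N$ points of log-cardinality $O(D\log(N/\delta))$ [18, Theorem 12.2]. Taking the union over architectures proves the first claim. For the second, choose one point in every cell of a level with $2^{-j}\asymp\delta$, and use (3). ∎

**Lemma A.2 (Offset inequalities).** Let $\mathcal G$ be a class bounded by $b$. Suppose that on any $n$ points it has a $\delta$-cover in the maximum norm of log-cardinality at most $H$, where $H\ge1$. Then
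$$\mathbb E\sup_{u\in\mathcal G}\big(|(\mu_n-\mu)u|-\eta\|u\|_\mu^2\big)_+\lesssim\frac H{\eta n}+\delta\qquad(0<\eta\le1/b),\tag{5}$$
$$\mathbb E\sup_{u\in\mathcal G}\big(\big|\|u\|_n^2-\|u\|_\mu^2\big|-\tfrac12\|u\|_\mu^2\big)_+\lesssim\frac{b^2H}n+b\delta.\tag{6}$$
Under Assumption 2, for every $\eta>0$,
$$\mathbb E\sup_{u\in\mathcal G}\big(|W(u)|-\eta\|u\|_n^2\big)_+\lesssim\frac{\sigma^2H}{\eta n}+(\sigma+\eta b)\delta.\tag{7}$$
The constants are absolute. Inequalities (5) and (6) hold equally for $\nu_m$.

*Proof.* We may add $0$ and the negatives of all functions to $\mathcal G$. This removes the absolute values and positive parts. We may also take the covers to be bounded by $b$.

For (7), condition on the design. With $z=2\eta n/\sigma^2$, each fixed $u$ satisfies $\mathbb E\exp\{z(W(u)-\eta\|u\|_n^2)\}\le1$. By Jensen's inequality, the expected maximum over the cover is $O(H/z)$. Passing to the cover costs at most $(\sigma+2\eta b)\delta$ in expectation.

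For (5), put $v=u+\eta u^2/2$, so that $|v|\le\frac32|u|$. Then
$$(\mu_n-\mu)u-\eta\mu u^2=(\mu_n-\mu)v-\tfrac\eta2(\mu_n+\mu)u^2\le(\mu_n-\mu)v-\tfrac{2\eta}9(\mu_n+\mu)v^2.$$
Symmetrization with a ghost sample and independent signs $\varepsilon_i$ bounds the expected supremum by
$$2\,\mathbb E\sup_v\frac1n\sum_i\big(\varepsilon_iv(X_i)-\tfrac{2\eta}9v(X_i)^2\big).$$
The map $u\mapsto v$ is 2-Lipschitz, so (7) with $\sigma=1$ proves (5). Finally, (6) follows from (5) applied to $u^2$ with $\eta=1/(2b^2)$. ∎

## Appendix B. Proofs of Results in Section IV

**Proof of Lemma IV.1.** Put
$$L^\lambda(f)=\|f-f_0\|_\mu^2+\lambda\|\nabla f\|_\nu^2,\qquad\|w\|_\lambda^2=\|w\|_\mu^2+\lambda\|\nabla w\|_\nu^2.$$
Assumption 3 with $v=f-f_0$ gives
$$L^\lambda(f)=\mathcal E_\lambda(f)+\lambda\|\nabla f_0\|_\nu^2-\lambda^2\|g\|_\mu^2.$$
Fix $f^*\in\mathcal F$ and write $w=f-f^*$. The difference between $\widehat L^\lambda(f)-\widehat L^\lambda(f^*)$ and $L^\lambda(f)-L^\lambda(f^*)$ equals
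$$(\mu_n-\mu)\big[(f-f_0)^2-(f^*-f_0)^2\big]-2W(w)+\lambda(\nu_m-\nu)\big[|\nabla f|^2-|\nabla f^*|^2\big].$$
The two brackets are bounded in absolute value by $4B|w|$ and $2\sqrt dB|\nabla w|$. Apply (5) to them, and apply (7) and then (6) to $W(w)$. Take $\eta$ to be a small constant, and use Lemma A.1 with $\delta=1/n$ or $1/m$. This gives, for all $f\in\mathcal F$,
$$\big|\widehat L^\lambda(f)-\widehat L^\lambda(f^*)-L^\lambda(f)+L^\lambda(f^*)\big|\le\tfrac14\|f-f^*\|_\lambda^2+\Gamma.\tag{8}$$
Here $\Gamma\ge0$ does not depend on $f$, and $\mathbb E\Gamma\lesssim V(\log n/n+\lambda\log m/m)$.

Since $\|f-f^*\|_\lambda^2\le2\mathcal E_\lambda(f)+2\mathcal E_\lambda(f^*)$, inequality (8) at $f=\widehat f^\lambda$ yields
$$\mathcal E_\lambda(\widehat f^\lambda)\le3\mathcal E_\lambda(f^*)+2\tau+2\Gamma.$$
Take expectations and then the infimum over $f^*$. ∎

**Proof of Lemma IV.2.** Consider the tensor-product cardinal B-spline of degree $r+1$ in each variable. There is a finite linear combination $\psi$ of its integer translates such that $\sum_{j\in\mathbb Z^d}\pi(j)\psi(x-j)=\pi(x)$ for every polynomial $\pi$ of degree at most $r$ [19, Chapter III]. Define
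$$\phi_h(x)=\sum_j\phi(hj)\psi(x/h-j),$$
keeping only the $O(h^{-d})$ translates that do not vanish on $\Omega$.

Fix $x\in\Omega$, and let $T$ be the Taylor polynomial of $\phi$ at $x$ of degree $\lceil a\rceil-1$. For $|\alpha|\le r$,
$$D^\alpha(\phi_h-T)(x)=h^{-|\alpha|}\sum_j(\phi-T)(hj)\,(D^\alpha\psi)(x/h-j)=O(h^{a-|\alpha|}).$$
The value $D^\alpha T(x)$ is $D^\alpha\phi(x)$ if $|\alpha|<a$, and zero otherwise. This proves both estimates.

For $|\alpha|<r$, the function $D^\alpha\psi$ is a fixed linear combination of products of terms $(x_k-c)_+^i$ with $i\ge2$. We have $z_+^i=\varrho(z)z^{i-2}$ and $z^2=\varrho(z)+\varrho(-z)$. Products and the identity map are obtained from squares by polarization. So each translate is a ReQU network of constant size, and we sum these networks in parallel. ∎

**Proof of Theorem IV.3.** Take $f^*=(f_0)_h-\lambda g_h$, with $g_h=0$ if $t=0$. Lemma IV.2 gives $\|g-g_h\|_\mu\lesssim h^t$ and $\|\nabla g_h\|_\infty\lesssim h^{-(1-t)_+}$. Since $\lambda\le h^2$, we have $f^*\in\mathcal F$ and
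$$\mathcal E_\lambda(f^*)\lesssim h^{2s}+\lambda^2h^{2t}+\lambda h^{2s-2}+\lambda^3h^{-2(1-t)_+}\lesssim h^{2s}.$$
The bound on the last term uses $s\ge\max\{3t,t+2\}=3t+2(1-t)_+$.

The conditions on $\mathcal F$ and $m$ make both stochastic terms in Lemma IV.1 $O(h^{-d}n^{-1}\log^3n)=O(h^{2s})$. Hence $\mathbb E\,\mathcal E_\lambda(\widehat f^\lambda)\lesssim h^{2s}$, which gives the two bounds for $\widehat f^\lambda$.

The same argument applies to $2\lambda$. The bounds for $\widetilde f$ follow from the triangle inequality and the identity
$$\widetilde f-f_0=2(\widehat f^\lambda-f_0+\lambda g)-(\widehat f^{2\lambda}-f_0+2\lambda g).\qquad∎$$

**Proof of Theorem IV.4(a).** Let $f^\lambda=f_0/(1+\lambda\pi^2)$. Integration by parts shows that $L^\lambda(f)-\|f-f^\lambda\|_\lambda^2$ does not depend on $f$. By (8), each fixed $f^*\in\mathcal F$ therefore satisfies
$$\widehat L^\lambda(f^*)-\inf_{\mathcal F}\widehat L^\lambda\le\tfrac32\|f^*-f^\lambda\|_\lambda^2+\Gamma,\qquad\mathbb E\Gamma\lesssim h^{2s}.$$
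By Markov's inequality, it suffices to find $f^*\in\mathcal F$ with $\|f^*-f^\lambda\|_\lambda\lesssim h^s$ and $\|\nabla(f^*-f_0)\|\gtrsim h^{2s/3}$.

Apply Lemma IV.2 with $a=s+1$, and put $f_1=(f_0)_h/(1+\lambda\pi^2)$. Both $f_1-f^\lambda$ and its gradient are uniformly $O(h^s)$. If $\lambda\ge h^{2s/3}$, then $\|\nabla(f_1-f_0)\|\ge c\lambda-Ch^s$, and we take $f^*=f_1$.

Otherwise choose $k=2^j\in[h^{-s/3},2h^{-s/3})$, and let $\omega(x)=\cos(k\arccos(x_1/2))$. This is the $j$-fold iterate of $z\mapsto2z^2-1$ at $x_1/2$. It is therefore a network of depth $j\le\log n$ and size $O(\log n)$. Direct differentiation gives $|\nabla\omega|\le k$ and $\|\nabla\omega\|\gtrsim k$.

Both functions $f_1\pm h^s\omega$ belong to $\mathcal F$, and $\|h^s\omega\|_\lambda^2\le h^{2s}(1+\lambda k^2)\le5h^{2s}$. By the triangle inequality, one of them has gradient error at least $h^s\|\nabla\omega\|\gtrsim h^{2s/3}$. ∎

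**Proof of Theorem IV.4(b).** Let $\mathcal K$ be the $H^1$ closure of the convex hull. The objective is continuous on $H^1(0,1)$, so a minimizer over the hull also minimizes over $\mathcal K$.

*Step (I): $\mathcal K$ contains a neighborhood of $f_0$.* The ramp
$$\chi(x)=\frac{\varrho(x-a)-2\varrho(x-a-\delta)+\varrho(x-a-2\delta)}{2\delta^2}$$
lies in $\mathcal N(1,9)$ and takes values in $[0,1]$. Its derivative is a hat function of integral one.

Let $f\in H^1$. Approximate $f'$ in $L^2$ by continuous functions of compact support in $(0,1)$, and interpolate these on fine uniform grids. This exhibits $f$ as an $H^1$ limit of sums $f(0)+\sum_ia_i\chi_i$ with $\sum_i|a_i|\to\|f'\|_{L^1}$. Hence $\mathcal K$ contains the open set
$$\mathcal O=\{f\in H^1:|f(0)|+\|f'\|_{L^1}<4\}.$$
For $f_0$, the quantity defining $\mathcal O$ equals $3$.

*Step (II): a good event.* Let $k=\lceil n^{1/7}\rceil$. For $k<j\le2k$, put
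$$\varphi_j(x)=\sqrt2\cos(\pi jx),\qquad b_j=\sup_{\|v\|_{H^1}\le1}|(\mu_n-\mu)(v\varphi_j)|.$$
Point evaluations are uniformly bounded on the Hilbert space $H^1(0,1)$, so $\mathbb Eb_j^2\lesssim1/n$.

The empirical Gram matrix $G$ of the $\varphi_j$ satisfies $\mathbb E\|G-I\|_F^2\le4k^2/n\to0$. Given the design, $(W(\varphi_j))_j$ is Gaussian with covariance $G/n$. Thus, with probability at least $1/2$,
$$|W(1)|+|W(f_0)|\lesssim n^{-1/2},\qquad\sum_jb_j^2\lesssim\frac kn,\qquad\sum_jW(\varphi_j)^2\ge\frac k{4n}.$$
This event does not depend on $L,S,B,\lambda$. We work on it from now on.

*Step (III): the optimality condition.* Put $w=\widehat f-f_0$, and suppose that $\|w'\|\le\epsilon k^{-2}$ with $\epsilon\le1$. Among all constant shifts of $\widehat f$, the objective is uniquely minimized by $f_0+(w-\mu_nw)+W(1)$. Since $\|w-\mu_nw\|_\infty\le\|w'\|$, this function lies in $\mathcal O$. It must therefore equal $\widehat f$.

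It follows that $\|w\|_\infty\lesssim k^{-2}$ and that $\widehat f$ is an interior point of $\mathcal K$. Consequently,
$$W(v)=\mu_n(wv)+\lambda(\widehat f',v')\qquad\text{for all }v\in H^1.$$
Taking $v=f_0$, and noting that $(\widehat f',f_0')\ge1$, gives $\lambda\lesssim k^{-2}$.

Now take $v=\varphi_j$, for which $(f_0',\varphi_j')=0$. Integration by parts and Bessel's inequality give
$$\sum_j(w,\varphi_j)^2\le k^{-2}\|w'\|^2,\qquad\sum_j(w',\varphi_j')^2\lesssim k^2\|w'\|^2.$$
Therefore
$$\frac k{4n}\lesssim(k^{-2}+\lambda^2k^2)\|w'\|^2+\|w\|_{H^1}^2\sum_jb_j^2\lesssim\epsilon^2k^{-6}+k^{-4}\,\frac kn.$$
Since $k^{-6}\le k/n$, this is impossible for a small fixed $\epsilon$ and large $n$. Hence $\|w'\|^2>\epsilon^2k^{-4}\gtrsim n^{-4/7}$. ∎

## Appendix C. Proofs of Results in Section V

For a tuple $\mathbf w=(w_\alpha)_{|\alpha|<r}$ in $C^1(\overline\Omega)$, with $w_\beta=0$ for $|\beta|=r$, define the seminorm $K_\ell$ by
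$$K_\ell(\mathbf w)^2=\sum_{|\alpha|<r}\sum_{k=1}^d\ell^{2|\alpha|+2}\|D_kw_\alpha-w_{\alpha+e_k}\|^2.$$
If $w_\alpha=\gamma^{|\alpha|}u_\alpha$, then $K_\ell(\mathbf w)^2\le\ell^2\max\{1,\ell\gamma\}^{2r-2}\|R\mathbf u\|^2$. Since $\lambda=h^{2r}\gamma^{2r-2}$ and $h\ge1/\gamma$, this gives
$$K_\ell(\mathbf w)^2\le(\ell/h)^{2r}P(\mathbf u)\quad(\ell\ge1/\gamma),\qquad K_\ell(\mathbf w)^2\le P(\mathbf u)\quad(\ell\le h).\tag{9}$$

**Lemma C.1.** For each chart $U$ and each $\ell=2^{-j}$, there is $\pi\in\mathcal P_j$ with
$$\sum_{|\alpha|<r}\ell^{|\alpha|}\|w_\alpha-D^\alpha\pi\|_U\lesssim K_\ell(\mathbf w),\tag{10}$$
where derivatives are taken cell by cell. Moreover, for all $\ell\in(0,1]$,
$$\ell\|\nabla w_{\mathbf 0}\|+\sum_{|\alpha|<r}\ell^{|\alpha|}\|w_\alpha\|\lesssim\|w_{\mathbf 0}\|+K_\ell(\mathbf w).\tag{11}$$

*Proof.* On each cell $Q$, choose $\pi$ so that every $z_\alpha=w_\alpha-D^\alpha\pi$ has mean zero. These conditions form a triangular system, which is solved from the highest degree downward.

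We have $D_kz_\alpha=z_{\alpha+e_k}+(D_kw_\alpha-w_{\alpha+e_k})$, and $z_\beta=0$ for $|\beta|=r$. By (3),
$$\ell^{|\alpha|}\|z_\alpha\|_Q\lesssim\sum_k\ell^{|\alpha|+1}\big(\|z_{\alpha+e_k}\|_Q+\|D_kw_\alpha-w_{\alpha+e_k}\|_Q\big).$$
Use downward induction on $|\alpha|$, then square and sum over the cells. This proves (10).

By (4) and (10), $\ell^{|\alpha|}\|D^\alpha\pi\|_U\lesssim\|\pi\|_U\lesssim\|w_{\mathbf 0}\|+K_\ell(\mathbf w)$. Combining this with (10) and summing over the charts bounds the sum in (11). For the gradient, use $\ell\|D_kw_{\mathbf 0}\|\le\ell\|w_{e_k}\|+K_\ell(\mathbf w)$. Rounding a general $\ell$ to a power of two changes only the constants. ∎

**Proof of Lemma V.1.** Let $\phi=(f_0)_\ell$ be given by Lemma IV.2. For the tuple $(D^\alpha\phi)_{|\alpha|<r}$, only the terms with $|\alpha|=r-1$ contribute to $K_\ell$. Their contribution is $O(\ell^r\ell^{s-r})=O(\ell^s)$.

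By (9), the tuple $w_\alpha=\gamma^{|\alpha|}u_\alpha-D^\alpha\phi$ thus satisfies $K_\ell(\mathbf w)\lesssim P(\mathbf u)^{1/2}+\ell^s$. Apply (11), and use $\ell^{|\alpha|}\|D^\alpha(\phi-f_0)\|\lesssim\ell^s$ for $|\alpha|<s$. ∎

**Proof of Lemma V.2.** Fix $\mathbf u^*\in\mathbf F$. For $\mathbf u\in\mathbf F$, write $\mathbf v=\mathbf u-\mathbf u^*$, with leading component $v$, and abbreviate $P=P(\mathbf v)$. The letter $\Gamma$ denotes nonnegative random variables that do not depend on $\mathbf u$ and satisfy $\mathbb E\Gamma\lesssim\varepsilon_{\rm gen}$.

We first prove that, for any fixed $\epsilon\in(0,1)$ and all $\mathbf u\in\mathbf F$,
$$\|v\|^2\le C(\|v\|_n^2+P)+\Gamma,\tag{12}$$
$$|W(v)|\le\epsilon(\|v\|^2+P)+\Gamma,\tag{13}$$
where $C$ does not depend on $\epsilon$. In case (a), both follow directly from (6), (7), Lemma A.1 and Assumption 4. Steps (I)–(IV) treat cases (b) and (c).

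*Step (I): decomposition by scales.* Choose integers $0\le j_0\le J$ with $2^{-j_0}\in[h,2h)$ and $2^{-J}\in[1/\gamma,2/\gamma)$. Partition $\Omega$ into measurable sets $E\subset U$, one for each chart. It suffices to bound $\|v\|_U^2$ and $|W(1_Ev)|$ for one chart.

Let $\Pi_j$ be the Lebesgue orthogonal projection onto $\mathcal P_j$. Write
$$1_Uv=\sum_{j=j_0}^J\Delta_jv+\rho,\qquad\Delta_{j_0}=\Pi_{j_0},\qquad\Delta_j=\Pi_j-\Pi_{j-1}\quad(j>j_0).$$
By (9) and (10), $\|v-\Pi_jv\|_U\lesssim2^{-r(j-j_0)}P^{1/2}$ for $j_0\le j\le J$. Hence
$$\|\Delta_jv\|\lesssim2^{-r(j-j_0)}P^{1/2}\quad(j>j_0),\qquad\|\rho\|^2\lesssim(\gamma h)^{-2r}P.\tag{14}$$

The projection $\Pi_J$ acts cell by cell and preserves constants. By (4) it is bounded in the supremum norm. So (3) and the gradient bound in $\mathcal F$ give $\|\rho\|_\infty\lesssim1/\gamma$. By Lemma A.1, the class of all remainders $\rho$ has an $n^{-2}$-cover in $\|\cdot\|_\infty$ of log-cardinality $O(V\log n)$.

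*Step (II): the remainder.* We claim that
$$\|\rho\|_n^2\le CP+\Gamma,\qquad|W(1_E\rho)|\le\epsilon P+\Gamma.\tag{15}$$
In case (c), this follows from $\|\rho\|_n^2\lesssim\gamma^{-2}$ and $|W(1_E\rho)|\lesssim\gamma^{-1}n^{-1}\sum_i|\xi_i|$.

In case (b), use (14) and (6) with $b\asymp1/\gamma$ and $\delta=n^{-2}$. Since $\gamma\le n$,
$$\|\rho\|_n^2\le C(\gamma h)^{-2r}P+\Gamma',\qquad\mathbb E\Gamma'\lesssim\gamma^{-2}\,\frac{V\log n}n.$$
Next apply (7) with $\eta=c\epsilon\min\{(\gamma h)^{2r},\gamma\}$, where $c$ is small. This gives
$$|W(1_E\rho)|\le\eta\|\rho\|_n^2+\Gamma''\le\epsilon P+\eta\Gamma'+\Gamma'',\qquad\mathbb E\Gamma''\lesssim\frac{V\log n}{\eta n}+n^{-2}.$$
Both $\eta\,\mathbb E\Gamma'$ and $\mathbb E\Gamma''$ are $O(\varepsilon_{\rm gen})$, which proves (15).

*Step (III): proof of (12).* Let $\mathcal A$ be the event that
$$\tfrac12\|w\|_\mu^2\le\|w\|_n^2\le\tfrac32\|w\|_\mu^2\qquad\text{for all }w\in\mathcal P_{j_0}.$$
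On each cell of level $j_0$, take an $L^2(\mu)$-orthonormal basis of the polynomials of degree less than $r$. By (4), a product of two basis functions has supremum and variance $O(h^{-d})$. Apply Bernstein's inequality to the $O(h^{-d})$ entries of these Gram matrices, each of which has fixed size. Using $nh^d\ge\log^2n$, we obtain
$$\Pr(\mathcal A^c)\lesssim h^{-d}e^{-cnh^d}\lesssim(nh^d)^{-1}.$$

On $\mathcal A$, every cell of level $j_0$ has empirical mass $O(h^d)$. By nesting, so does every finer cell. Then (4) gives $\|w\|_n^2\lesssim2^{d(j-j_0)}\|w\|^2$ for $w\in\mathcal P_j$ and $j\ge j_0$. Since $r>d/2$, (14) implies $\sum_{j>j_0}\|\Delta_jv\|_n\lesssim P^{1/2}$. Therefore, on $\mathcal A$,
$$\|v\|_U\lesssim\|\Pi_{j_0}v\|_n+P^{1/2}\lesssim\|v\|_n+\|\rho\|_n+P^{1/2}.$$
On $\mathcal A^c$ we use $\|v\|^2\le4B^2|\Omega|$. Together with (15), this proves (12).

*Step (IV): proof of (13).* Let $\zeta_j=\sup\{|W(1_Ew)|:w\in\mathcal P_j,\ \|w\|\le1\}$. Expansion in an orthonormal basis gives
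$$\mathbb E\zeta_j^2\le\kappa\sigma^2\dim\mathcal P_j/n\lesssim2^{jd}/n.$$
Put $\zeta=\sum_{j=j_0}^J2^{-r(j-j_0)}\zeta_j$. Minkowski's inequality and $r>d/2$ give $\mathbb E\zeta^2\lesssim(nh^d)^{-1}$. By (14) and $\|\Pi_{j_0}v\|\le\|v\|$,
$$\sum_{j=j_0}^J|W(1_E\Delta_jv)|\le C\zeta(\|v\|+P^{1/2})\le\epsilon(\|v\|^2+P)+C'\zeta^2/\epsilon.$$
Add (15), sum over the charts and rescale $\epsilon$. This proves (13).

*Step (V): conclusion in all three cases.* Each component of $R\mathbf v$ is bounded by $4B$. For $\alpha\ne\mathbf 0$, the function $\gamma u_\alpha$ belongs to $\mathcal N(L,S)$ and is bounded by $B$. So Lemma A.1, inequality (6) for $\nu_m$, and Assumption 4 give, uniformly over $\mathbf F$,
$$P\le2\kappa\lambda\|R\mathbf v\|_m^2+\Gamma_0,\qquad\mathbb E\Gamma_0\lesssim\lambda V\log m/m.\tag{16}$$

Put $A(\mathbf u)=\|u-f_0\|_n^2+\lambda\|R\mathbf u\|_m^2$, and now take $\mathbf u=\widehat{\mathbf u}$. Approximate minimality gives $A(\widehat{\mathbf u})\le A(\mathbf u^*)+2W(v)+\tau$. Hence
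$$\|v\|_n^2+\lambda\|R\mathbf v\|_m^2\le2A(\widehat{\mathbf u})+2A(\mathbf u^*)\le4A(\mathbf u^*)+4|W(v)|+2\tau.$$
By (12) and (16),
$$\|v\|^2+P\lesssim A(\mathbf u^*)+|W(v)|+\tau+\Gamma+\Gamma_0.$$
Use (13) with a small $\epsilon$ to absorb $|W(v)|$. Finally, $\mathbb EA(\mathbf u^*)\le\kappa\{\|u^*-f_0\|^2+P(\mathbf u^*)\}$. Take expectations, apply the triangle inequality, and minimize over $\mathbf u^*$. ∎

**Proof of Theorem V.3.** Let $\phi=(f_0)_h$ and $u_\alpha^*=\gamma^{-|\alpha|}D^\alpha\phi$. Since $s>1$, Lemma IV.2 gives
$$\|D^\beta\phi\|_\infty\lesssim h^{1-|\beta|}\le\gamma^{|\beta|-1}\qquad(1\le|\beta|\le r).$$
Thus $\mathbf u^*\in\mathbf F$. The components of $R\mathbf u^*$ with $|\alpha|<r-1$ vanish, so
$$\|u^*-f_0\|^2+P(\mathbf u^*)\lesssim h^{2s}+\lambda\gamma^{2-2r}h^{2s-2r}=2h^{2s}.\tag{17}$$
Also $(nh^d)^{-1}\asymp h^{2s}$.

In case (i), we have $V\log n/n\lesssim h^{2s}\log^3n$ and $(\gamma h)^{-2r}+\gamma^{-1}\lesssim\log^{-3}n$. Hence $\varepsilon_{\rm gen}\lesssim h^{2s}$ in Lemma V.2(b). Since $\lambda\le h^2\log^3n$ and $\log m/m$ is decreasing,
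$$\frac{\lambda V\log m}m\lesssim\frac{h^2\log^3n\cdot h^{-d}\log^2n\cdot\log n}{nh^2\log^6n}\asymp h^{2s}.$$

In case (ii), Lemma V.2(c) has $\varepsilon_{\rm gen}\lesssim h^{2s}$. Moreover $\lambda V\log m/m\le h^{2r}\le h^{2s}$.

In both cases,
$$\mathbb E\big[\|\widehat u-f_0\|^2+P(\widehat{\mathbf u})\big]\lesssim h^{2s}.\tag{18}$$
Lemma V.1 with $\ell=h$, together with Assumption 4, gives all the stated bounds. ∎

**Proof of Corollary V.4.** Condition on the training data. For each of the $O(\log n)$ candidates, with its own $\lambda$ and $\gamma$, put
$$z_h=\big((\widehat u^h-f_0)^2+\lambda|R\widehat{\mathbf u}^h|^2\big)^{1/2}.$$
Then $z_h^2\lesssim\log^3n$. Up to a term that does not depend on $h$, the validation objective is $\Lambda_h=\|z_h\|_n^2-2W(\widehat u^h-f_0)$, computed on the validation sample. Inequalities (6) and (7) with $\delta=0$ give, for all candidates,
$$\tfrac14\|z_h\|_\mu^2-\Gamma\le\Lambda_h\le\tfrac94\|z_h\|_\mu^2+\Gamma,\qquad\mathbb E\Gamma\lesssim n^{-1}\log^4n.$$
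Compare $\widehat h$ with a grid point $h_*\asymp n^{-1/(d+2s)}$, to which (18) applies. This yields
$$\mathbb E\big[\|z_{\widehat h}\|_\mu^2+(n\widehat h^d)^{-1}\big]\lesssim h_*^{2s}.$$
So the squared function error and the penalty of the selected tuple are $O_P(h_*^{2s})$, and $h_*/\widehat h=O_P(1)$. Apply Lemma V.1 with $\ell=\min\{\widehat h,h_*\}$. ∎

## Appendix D. Proof of the Result in Section VI

**Proof of Corollary VI.1.** Apply Lemma IV.2 in the $d^*$ relevant coordinates, on a cube containing the projection of $\Omega$. This gives (17) with networks of size $O(h^{-d^*})$.

Here $\lambda=h^2$, and both stochastic terms in Lemma V.2(a) are $O(h^{-d^*}n^{-1}\log^3n)=O(h^{2s})$. Lemma V.1 then gives the two rates.

If $\|\nabla(\widehat u-f_0)\|<\theta$, then $\widehat{\mathcal I}=\mathcal I$. Markov's inequality completes the proof. ∎

## References

[1] Z. Ding, C. Duan, Y. Jiao and J. Z. Yang, "Semi-supervised deep Sobolev regression: Estimation and variable selection by ReQU neural network," *IEEE Trans. Inf. Theory* 71(4), 2955–2981, 2025. Numbering follows arXiv:2401.04535.

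[2] Y. Xu and J. Z. Yang, "Gradient-penalized deep learning under convex losses: Joint estimation of functions and their gradients," arXiv:2612.34297, 2026.

[3] C. Xie, J. Blanchet and R. Xu, "Sobolev regularized score difference estimation in diffusion models," arXiv:2608.18237, 2026.

[4] Atchadé and Mukherjee, "PDE-constrained inverse problems at the $\sqrt n$ rate via debiased physics-informed neural networks," preprint, 2026.

[5] L. Kang, J. Liu and J. Shi, "Flow-based nonparametric instrumental variables regression: Estimation, inference, and structural gradient recovery," arXiv:2612.22091, 2026.

[6] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.* 10, 1982.

[7] F. I. Utreras, "Convergence rates for multivariate smoothing spline functions," *J. Approx. Theory* 52, 1988.

[8] R. Liu, B. Boukai and Z. Shang, "Optimal nonparametric inference via deep neural network," arXiv:1902.01687, 2019.

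[9] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[10] C. W. Groetsch and J. T. King, "Extrapolation and the method of regularization for generalized inverses," *J. Approx. Theory* 25, 1979.

[11] K. Bredies, K. Kunisch and T. Pock, "Total generalized variation," *SIAM J. Imaging Sci.* 3, 2010.

[12] L. Lyu, Z. Zhang, M. Chen and J. Chen, "MIM: A deep mixed residual method for solving high-order partial differential equations," *J. Comput. Phys.* 452, 2022.

[13] F. Natterer, "Error bounds for Tikhonov regularization in Hilbert scales," *Applicable Anal.* 18, 1984.

[14] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[15] D. Belomestny, A. Naumov, N. Puchkin and S. Samsonov, "Simultaneous approximation of a smooth function and its derivatives by deep neural networks with piecewise-polynomial activations," *Neural Networks* 161, 2023.

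[16] R. Verfürth, "A note on polynomial approximation in Sobolev spaces," *Math. Model. Numer. Anal.* 33, 1999.

[17] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.* 20, 2019.

[18] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[19] C. de Boor, K. Höllig and S. Riemenschneider, *Box Splines*, Springer, 1993.
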